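# Distributed Frequency Control with Line Limits: Tight Bounds on the Number of Communicated Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Liu, Low, Zhao and Mei proposed to restore frequency at minimum cost, subject to capacity and tie-line limits, by communication between neighboring areas. We determine how far this communication can be reduced, in the worst case, in their linearized model. Call a time-invariant controller *exact* if, for every feasible load, it has an equilibrium and all its equilibria are optimal. On any connected network with $m$ lines and maximum degree $\Delta$, we give an exact controller that sends $2m-\Delta$ scalar signals. It respects the capacity limits at all times and converges globally with suitably small or self-tuned gains.

Conversely, suppose all lines have the same symmetric angle limit. Then every exact controller with semialgebraic laws needs $2m-\Delta$ signals on rings of at least eight areas, and on all 2-connected networks whose junctions are joined by sufficiently long chains of areas. On square grids it needs $2m-O(\sqrt m)$. A Borsuk–Ulam argument extends the grid bound, and the ring bound less one, to locally Lipschitz laws with ultimately bounded trajectories. Finally, the controller of Wang et al. carries too little information to be exact. We exhibit a ring on which all its equilibria overload a line by 75%.

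## I. Introduction

Wang et al. [1] studied optimal frequency control in the network power balance case, where all areas share the response to a disturbance. Capacity limits must hold at every instant, and tie-line limits must hold at equilibrium. Their design for the per-node balance case is decentralized, whereas their design for the network case has neighbors exchange data. In this paper we ask how much has to be exchanged.

The role of communication is well studied when line limits are absent. Decentralized integral control restores the frequency but in general misses the optimal dispatch [2], although it can come close [3], [4]. Exchanging prices over a connected graph [2], or broadcasting one price [5], recovers the optimum. With line limits, the controller of [6] works on every network. Each node sends a price and a virtual phase angle to each neighbor, which makes four signals per line. Virtual flows are attached to the lines in [7], for acyclic networks, and in [1], for general ones. In [8], nodal prices are driven by measured frequencies and overloads, without virtual angles. See [9] for a recent account of such feedback optimization.

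We know of no earlier lower bound for this problem that goes beyond the need for some communication. Here we prove lower bounds and construct a controller that attains them. The results are:

1. *Necessity:* with equal symmetric angle limits, exact semialgebraic controllers need $2m-\Delta$ signals on rings with $m\ge8$ and on 2-connected networks with long corridors, and $2m-O(\sqrt m)$ on square grids. This holds even if every area measures all line flows (Theorem 2).
2. *Robustness:* the underlying cut bound also holds for locally Lipschitz, ultimately bounded controllers. Below that bound, if such a controller has accuracy $\varepsilon$, then offsets of order $\varepsilon$ can create an equilibrium with an error of fixed size (Theorem 3).
3. *Sufficiency:* $2m-\Delta$ signals suffice on every connected network. Convergence is exponential with suitably small gains, and asymptotic with gains that tune themselves locally (Theorems 4 and 5).
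4. *Correction:* Theorems 1 and 4 in the arXiv version of [1] can fail on networks with cycles (Section IV).

Counting message dimensions by splicing equilibria is the method of Hurwicz [10] and Mount and Reiter [11]. Our cut quantity is the one in Forney's cut-set bound for codes on graphs [12]. Two further ingredients are needed here. One is a family of disturbances that flow measurements cannot distinguish at the optimum. The other is a three-part splice that yields the exact count. Our controller is a variant of that in [8], and its analysis uses time-scale separation, as is customary in feedback optimization [9].

Section II gives the model. Section III states the bounds and presents the controller. Section IV works out an example, and Section V concludes. The main proofs are in the appendices.

## II. Network Model

We use the model of [1]. The network is a connected simple graph $G=(N,E)$ with areas $N=\{0,\dots,n\}$, $m$ oriented lines and maximum degree $\Delta$. Let $C$ be its incidence matrix, $B=\mathrm{diag}(B_e)$ the line parameters, and $L=CBC^T$. The angle differences $\tilde\theta=C^T\theta$ lie in the range of $C^T$, and the line flows are $B\tilde\theta$. The state $x=(\tilde\theta,\omega,P^g,P^l)$ obeys

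$$
\begin{aligned}
\dot{\tilde\theta}&=C^T\omega, & M\dot\omega&=P^g-P^l-p-D\omega-CB\tilde\theta,\\
T_j^g\dot P_j^g&=-P_j^g+u_j^g-\omega_j/R_j, & T_j^l\dot P_j^l&=-P_j^l+u_j^l .
\end{aligned}\tag{1}
$$

Here $\omega$, $P^g$ and $P^l$ are the deviations of frequency, generation and controllable load, and $p$ is a constant load disturbance. The matrices $M$ and $D$ are diagonal, and all of $M_j,D_j,B_e,T^g_j,T^l_j,R_j$ are positive. The capacity limits and line limits are

$$\underline P_j^g\le P_j^g\le\overline P_j^g,\qquad \underline P_j^l\le P_j^l\le\overline P_j^l,\tag{2}$$

$$\underline\theta_e\le\tilde\theta_e\le\overline\theta_e .\tag{3}$$

We assume throughout:

**A1:** Each interval in (2) and (3) contains $0$ in its interior.

A *signal* is a real-valued function of time sent along one line in one direction. A relayed value counts once on each line it uses. A *controller* assigns to each area $j$ a finite-dimensional state $\xi_j$ and a time-invariant law

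$$(\dot\xi_j,\,u_j,\,s_j^{\rm out})=\Phi_j(\xi_j,\,o_j,\,s_j^{\rm in}),\qquad o_j=(P_j^g,P_j^l,p_j,\omega,\tilde\theta),\tag{4}$$

where $s_j^{\rm out}$ and $s_j^{\rm in}$ are the signals it sends and receives. The laws may depend on all network data other than $p$. Each area thus observes its own load and all frequencies and flows. This only strengthens the lower bounds. Our own controller uses local measurements and no load measurement.

Write $\sigma_e$ for the number of signals on line $e$, in both directions together. Write $\sigma(A,A')$ for the number of signals on lines between disjoint sets of areas $A$ and $A'$.

## III. Communication Bounds for the Network Power Balance Case

### A. Control goals

With its auxiliary variables eliminated, the optimization problem of [1] is

$$
\text{NBO:}\quad\min_x\ \sum_j\frac{\alpha_j}2(P_j^g)^2+\frac{\beta_j}2(P_j^l)^2\quad\text{s.t. (2), (3), }\ \omega=0,\ \ P^g-P^l-p=CB\tilde\theta,
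$$

where $\alpha_j,\beta_j>0$. Call $p$ *feasible* if NBO is feasible. The solution $x^*(p)$ is then unique, and it is continuous in $p$, being the solution of a strictly convex parametric quadratic program.

Let $[\cdot]_a^b$ denote projection onto $[a,b]$. Since the constraints are linear, a feasible $x$ is optimal if and only if there are prices $\lambda$ and line multipliers $\eta$ with

$$
P_j^g=[-\lambda_j/\alpha_j]_{\underline P_j^g}^{\overline P_j^g},\quad
P_j^l=[\lambda_j/\beta_j]_{\underline P_j^l}^{\overline P_j^l},\quad
\tilde\theta_e=[\tilde\theta_e+\eta_e]_{\underline\theta_e}^{\overline\theta_e},\quad
L\lambda=C\eta.\tag{5}
$$

The last condition says that the *price current* $g=BC^T\lambda-\eta$ is a circulation, that is, $Cg=0$.

**Definition 1.** An *equilibrium* is a constant solution $(x,\xi,s)$ of (1), (4) that satisfies (2). A controller is *exact* if, for every feasible $p$, an equilibrium exists and every equilibrium has $x=x^*(p)$.

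Any controller that converges to an optimal equilibrium from every initial state satisfying (2) is exact. This convergence is the goal set in [1].

**Definition 2.** A controller is *semialgebraic* if the graphs of its laws are semialgebraic sets.

This allows rational functions, saturations and discontinuous projections, and it covers the controller of [1].

### B. Lower bounds

Fix a vector $\tilde\theta^\circ$ in the range of $C^T$ that satisfies (3). Let $K$ be the set of lines on which it is at a limit, and put

$$\Lambda=\{\lambda:\ L\lambda=C\eta\text{ for some }\eta\text{ supported on }K\}.$$

A set of areas $A$ *reads* a linear form on $\Lambda$ if the form depends only on $(\lambda_j)_{j\in A}$. Let $\kappa(A,A')$ be the dimension of the space of forms read by both $A$ and $A'$.

**Theorem 1.** Consider an exact semialgebraic controller, any such $\tilde\theta^\circ$, and any $S\subset N$.

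1. $\sigma(S,S^c)\ge\kappa(S,S^c)$.
2. If equality holds in 1), then $\sigma(A,A')\ge\kappa(A,A')$ for every partition $S^c=A\cup A'$.

To evaluate these bounds we assume:

**A2:** There is $b>0$ with $\overline\theta_e=-\underline\theta_e=b$ for all $e$.

All other data remain arbitrary. In a 2-connected graph that is not a ring, a *junction* is a node of degree at least three. A *corridor* is a path between two junctions whose inner nodes have degree two. The corridors partition the lines.

**Theorem 2.** Suppose A2 holds. An exact semialgebraic controller uses at least

1. $2m-2$ signals, if $G$ is a ring with $m\ge8$;
2. $2m-\Delta$ signals, if $G$ is 2-connected, is not a ring, and has $\nu$ corridors, each with at least $3\nu+52$ lines;
3. $2m-6(a-1)$ signals, if $G$ is the $a\times a$ grid with $a\ge3$.

In case 2), equality forces one signal on each line at some node of degree $\Delta$, and two on every other line.

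**Remark 1 (Cost of line limits).** Without (3), $n$ signals suffice for exactness: area 0 integrates its frequency, and the resulting price is forwarded along a spanning tree. On large grids, line limits therefore multiply the requirement by a factor of at least $4-o(1)$.

**Remark 2 (Virtual flows).** Theorems 1 and 2 remain true if we leave uncounted every signal whose equilibrium value is a function of the line flows alone. The proof of Theorem 1 keeps the flows fixed, so each such signal has the same value in all the equilibria it uses.

Some regularity is needed in a dimension count, to exclude codes that pack several numbers into one. The next result shows that a weak stability property can replace the semialgebraic assumption.

**Definition 3.** A controller is *ultimately bounded* if the following hold.

1. Its laws are locally Lipschitz and its signals can be evaluated without algebraic loops. The closed loop is then an ordinary differential equation for $w=(x,\xi)$.
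2. Solutions that start in $\mathcal W=\{w:\text{(2) holds}\}$ exist and stay in $\mathcal W$ for all $t\ge0$.
3. For each compact set of disturbances interior to the feasible set, there is $\rho$ such that all these solutions satisfy $\limsup_{t\to\infty}|w(t)|<\rho$.

A controller is *$\varepsilon$-accurate* if $|x-x^*(p)|_\infty\le\varepsilon$ at every equilibrium, for every feasible $p$.

**Theorem 3.** Fix $\tilde\theta^\circ$ and $S$. There is $c_0>0$, independent of the controller, with the following property. Suppose an ultimately bounded controller is $\varepsilon$-accurate and has $\sigma(S,S^c)<\kappa(S,S^c)$. Then for some feasible $p$, constant offsets of size at most $(1+\max_jR_j^{-1})\varepsilon$ in the entries of the $o_j$ and $u_j$ create an equilibrium with $|x-x^*(p)|_\infty\ge c_0$.

Taking $\varepsilon=0$ shows that part 1) of Theorem 1 holds for exact ultimately bounded controllers. Under A2, the proof of Theorem 2 then gives $2m-3$ signals on rings with $m\ge8$, and $2m-6(a-1)$ on grids.

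Theorems 1 and 2 are proved in Appendix A, and Theorem 3 in Appendix B.

### C. Distributed controller

Let node 0 have degree $\Delta$, and orient its lines toward it. For lines $e=(i,j)$ and nodes $j$, the control laws are

$$
\begin{aligned}
g_e&=B_e(\lambda_i-\lambda_j)-\eta_e, &
\tau_e\dot\eta_e&=\tilde\theta_e-[\tilde\theta_e+\eta_e]_{\underline\theta_e}^{\overline\theta_e},\\
\tau_0\dot\lambda_0&=\omega_0, &
\dot\lambda_j&=-\gamma_j(Cg)_j\quad(j\ne0),\\
u_j^g&=[-\lambda_j/\alpha_j]_{\underline P_j^g}^{\overline P_j^g}+\omega_j/R_j, &
u_j^l&=[\lambda_j/\beta_j]_{\underline P_j^l}^{\overline P_j^l},
\end{aligned}\tag{6}
$$

with arbitrary $\gamma_j>0$. The time constants $\tau_0,\tau_e>0$ are either fixed or *self-tuned* by

$$\tau_0=k_0,\quad\dot k_0=\dot\lambda_0^2,\qquad\tau_e=k_e^2,\quad\dot k_e=\dot\eta_e^2,\tag{7}$$

starting from any positive values. Rule (7) is a low-gain version of the monotone gain adaptation of [13].

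**Remark 3 (Implementation).** On line $e=(i,j)$, area $i$ measures the flow and keeps $\eta_e$. Area $j$ sends $\lambda_j$ to $i$, and area $i$ returns $g_e$ unless $j=0$. This makes $2m-\Delta$ signals. With (7), no area needs any network-wide constant.

### D. Design rationale

The slow variables $(\lambda_0,\eta)$ approximately perform a proximal ascent on the dual of NBO. The physical network supplies the gradient through $\omega_0$ and the flows. The other prices diffuse toward the solution of $L\lambda=C\eta$, which allows $g$ to circulate around cycles.

The prices are referenced to node 0, whereas the physical network spreads an imbalance over all nodes. This mismatch is harmless when $\eta$ is slower than $\lambda_0$, which explains the different exponents in (7).

### E. Optimality of equilibrium point

**Theorem 4.** On every connected network, controller (6) is exact and semialgebraic. Hence $2m-\Delta$ is the minimum number of signals of an exact semialgebraic controller in cases 1) and 2) of Theorem 2.

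*Proof.* The laws are piecewise rational. At an equilibrium, $C^T\omega=0$ and $\omega_0=0$, so $\omega=0$. Also $(Cg)_j=0$ for $j\ne0$ and $\mathbf 1^TC=0$, so $Cg=0$. The equilibrium equations are therefore exactly the constraints of NBO together with (5). These are solvable when $p$ is feasible. ∎

### F. Asymptotic stability

**Theorem 5.** Let $p$ be feasible and let the initial state satisfy (2). Under (6), the limits (2) hold for all $t\ge0$. Moreover:

1. There is $c_*$, independent of $p$ and of the initial state, such that for fixed $\tau_0\ge c_*$ and $\tau_e\ge c_*\tau_0$ every solution converges exponentially to an equilibrium.
2. With (7), the time constants converge to finite limits and $x(t)\to x^*(p)$.

Neither strict feasibility nor uniqueness of the multipliers is required. The constants in the exponential estimate may depend on $p$ and on the initial state. The proof is in Appendix C.

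## IV. Case Study

### A. System configuration

Take a ring of eight areas with $B_e=1$, $b=1$ and $\alpha_j=\beta_j=2$. Let all capacity intervals be $[-2,2]$. Set $p_0=-2$, $p_1=2$ and $p_j=0$ otherwise.

With lines read in the direction $j\to j+1$, starting from $(0,1)$, the optimal flows are

$$\tfrac1{14}(14,-7,-2,1,2,1,-2,-7).$$

To check (5), take $\lambda_j=(2j-9)/14$ for $j=1,\dots,8$, where node 8 is node 0. Take $\eta=8/7$ on $(0,1)$ and zero elsewhere. The price current is $-1/7$ on every line. Controller (6), tuned as in Theorem 5, reaches this optimum with 14 signals, the minimum in Theorem 2.

### B. Congestion analysis

The controller of [1] keeps a virtual angle difference $\tilde\phi_e$ on each line. Its update [1, eq. (6d)] does not keep $\tilde\phi$ in the range of $C^T$. At any equilibrium with nonnegative multipliers $\eta^\pm$, equations (1) and (6) of [1] give $\omega=0$ and

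$$P^g-P^l-p=CB\tilde\phi,\qquad BC^T\lambda=\eta^+-\eta^- .$$

They also give the first two conditions in (5), the line limits for $\tilde\phi$, and complementary slackness. These are the optimality conditions of the transport relaxation of NBO, in which flows may be routed freely. In particular, they force $g=0$. That transport intuition misdescribes nodal prices in meshed networks is classical [14].

In our example the relaxation has cost zero, since one unit can be sent each way around the ring. Every such equilibrium therefore has $P^g=P^l=0$, and one exists with $\lambda=0$ and $\eta^\pm=0$. The physical flow on $(0,1)$ is then $2\cdot\frac78=\frac74$, against a limit of $1$. This contradicts Theorems 1 and 4 of [1] for every choice of gains. The difficulty does not arise on trees, where every circulation vanishes.

Changing the laws alone cannot repair this. Across a line, the controller of [1] sends a price $\lambda_j$, a power mismatch $z_j$, and $\tilde\phi_e$. At its intended equilibria, $z_j=0$ and $\tilde\phi_e=\tilde\theta_e$. By Remark 2 only 8 signals count, whereas 14 are needed. No semialgebraic controller that uses these signals with these equilibrium values is exact on this ring.

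## V. Concluding Remarks

For time-invariant semialgebraic controllers, exact optimal frequency control with line limits takes $2m-\Delta$ signals in the worst case. A price and a price current on each line suffice. On the networks of Theorem 2, measuring all line flows cannot substitute for these two signals.

We do not claim that $2m-\Delta$ is minimal on every network. The lower bounds do not cover schemes that rely on a prescribed initial state or an external clock. Controller (6) is designed for its signal count and not for its transient performance. It remains open whether two signals per line allow convergence on all meshed networks for arbitrary fixed gains, as four do in [6].

## Appendix A: Proofs of Theorem 1 and Theorem 2

For $\lambda\in\mathbb R^N$ define

$$x(\lambda)=\big(\tilde\theta^\circ,\,0,\,(-\lambda_j/\alpha_j)_j,\,(\lambda_j/\beta_j)_j\big),\qquad p_j(\lambda)=-\frac{\lambda_j}{\alpha_j}-\frac{\lambda_j}{\beta_j}-(CB\tilde\theta^\circ)_j .$$

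Let $\Omega$ be the set of $\lambda$ such that $x(\lambda)$ satisfies (2) strictly and $L\lambda=C\eta$ for some $\eta$ that is positive on lines at their upper limit, negative on lines at their lower limit, and zero elsewhere. The set $\Omega$ is semialgebraic and open in $\Lambda$. It is nonempty by A1, since $\lambda$ can be scaled down. By (5),

$$x^*(p(\lambda))=x(\lambda)\qquad(\lambda\in\Omega).$$

All these optima have the same flows and frequencies.

**Lemma A.1.** Consider an exact controller, a partition $N=N_1\cup\dots\cup N_q$, and $\lambda^1,\dots,\lambda^q\in\Omega$. Choose an equilibrium for each $p(\lambda^i)$. Suppose that each signal between $N_i$ and $N_{i'}$ has the same value in equilibria $i$ and $i'$. Then the vector $\mu$ that equals $\lambda^i$ on each $N_i$ lies in $\Lambda$.

*Proof.* Give each area of $N_i$ its load, states and outgoing signals from equilibrium $i$. Its observation and incoming signals are then also those of equilibrium $i$. We obtain an equilibrium for $p(\mu)$ with physical state $x(\mu)$. This state is feasible for NBO, so exactness makes it optimal. It satisfies (2) strictly, so the prices in (5) equal $\mu$. The multipliers in (5) vanish outside $K$, and hence $\mu\in\Lambda$. ∎

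*Proof of Theorem 1.* A semialgebraic correspondence with nonempty values has a semialgebraic selection. A semialgebraic map on a nonempty open set is continuous on some open ball [15, Chs. 3 and 6]. We can therefore choose an equilibrium for $p(\lambda)$ that depends continuously on $\lambda$ near some $\lambda^\circ\in\Omega$.

1\) Let $\varphi:\Lambda\to\mathbb R^{\kappa(S,S^c)}$ list a basis of the forms read by both $S$ and $S^c$. Choose a subspace $H\subseteq\Lambda$ on which $\varphi$ is an isomorphism. For small $v\in H$, let $s_S(v)$ list the signals across the cut at $\lambda^\circ+v$.

Suppose $s_S(v)=s_S(v')$. Lemma A.1 gives $\mu\in\Lambda$ equal to $\lambda^\circ+v$ on $S$ and to $\lambda^\circ+v'$ on $S^c$. Then

$$\varphi(\lambda^\circ+v)=\varphi(\mu)=\varphi(\lambda^\circ+v'),\tag{A.1}$$

so $v=v'$. Thus $s_S$ is continuous and injective. Invariance of domain gives $\sigma(S,S^c)\ge\dim H$.

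2\) If equality holds, invariance of domain also shows that the image of $s_S$ contains a neighborhood of $s_S(0)$. Define $\varphi'$ and $H'$ as above for the pair $A,A'$. Suppose that small $v,v'\in H'$ produce the same signals between $A$ and $A'$.

Take the signals between $S$ and $A$ from $\lambda^\circ+v$, and those between $S$ and $A'$ from $\lambda^\circ+v'$. The resulting vector is close to $s_S(0)$, so it equals $s_S(v'')$ for some $v''\in H$. Apply Lemma A.1 to the parts $A,A',S$ with prices $\lambda^\circ+v$, $\lambda^\circ+v'$, $\lambda^\circ+v''$. Then (A.1) holds for $\varphi'$, so $v=v'$. The signals between $A$ and $A'$ thus form a continuous injective map near $0\in H'$, and $\sigma(A,A')\ge\dim H'$. ∎

We use the following coordinates. A vector $\lambda$ lies in $\Lambda$ if and only if some circulation $g$ satisfies

$$g_e=B_e(\lambda_i-\lambda_j)\qquad\text{for all }e=(i,j)\notin K.\tag{A.2}$$

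Suppose neither $K$ nor $G-K$ contains a cycle. Then $\lambda$ determines $g$, and every circulation occurs. Free coordinates on $\Lambda$ are the values of $g$ outside any spanning tree of $G$, together with the price at one node in each component of $G-K$.

*Proof of Theorem 2, part 1).* Any two lines can serve as $K$: give them angle differences $b$ and $-b$ around the ring, and give the others zero. Then $G-K$ consists of two arcs and $\dim\Lambda=3$. One node reads a space of forms of dimension one, and two nodes read a space of dimension two. A set of at least three nodes that meets both arcs reads every form.

Let two lines $e,e'$ cut off a set $S$ of $d\le m/2$ nodes. Place one line of $K$ inside $S^c$, and place the other inside $S$ if $d\ge3$. Part 1) of Theorem 1 gives

$$\sigma_e+\sigma_{e'}\ge\min\{d,3\}.$$

If some line has no signal, the total is at least $2(1+2)+3(m-5)\ge2m-2$. Otherwise the lines with one signal lie among three consecutive lines, and the total is at least $2m-3$.

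Equality would require one signal on each of three consecutive lines and two on all others. In that case, let $S$ consist of the two ends of the middle line. Split the path $S^c$ into paths $A,A'$ of at least three nodes each, and place one line of $K$ inside each. Then $\sigma(S,S^c)=2=\kappa(S,S^c)$, but $\sigma(A,A')=2<3=\kappa(A,A')$. This contradicts part 2) of Theorem 1. ∎

For part 2), call a line *light* if it carries at most two signals. Two lines *touch* if they share a node.

**Lemma A.2.** In the setting of part 2) of Theorem 2, let $e,e'$ be lines that do not touch. Then $\sigma_e+\sigma_{e'}\ge3$ under either of the following conditions:

(a) $e$ and $e'$ lie in one corridor, with at least two lines between them;

(b) every corridor has at least 19 light lines.

*Proof.* **The congested set.** A *window* consists of five consecutive lines of a corridor, none of which touches $e$ or $e'$. In each corridor, at most $4+7+7=18$ lines fail to be the middle of a window. Choose one window per corridor, and let $Y$ be the set of their middle lines. Under (b), choose these lines to be light.

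Let $K$ contain the two neighbors of each line of $Y$. Then $G-K$ is a forest, in which each line of $Y$ is a component. Call $e,e'$ *linked* if some line touches both. If they are not linked but lie in one component of $G-K$, add to $K$ the last line of the path from $e$ to $e'$ in that component. In all cases no line of $K$ touches $e$. In the linked case none touches $e'$ either.

This $K$ arises from some $\tilde\theta^\circ$. Give all junctions angle zero. In each corridor, give its two or three lines of $K$ the alternating differences $b,-b,b$, and spread the remainder evenly over the other lines. Since $K$ contains no cycle, the coordinates above apply.

**The cut.** By 2-connectivity, some cycle $Q$ contains $e$ and $e'$. Every cycle is a union of corridors, so $Q$ is the only cycle of $(G-Y)\cup Q$. Delete $e'$ from this graph and extend the result to a spanning tree $\mathcal T$. Let $S,S^c$ be the components of $\mathcal T-e$. The cut consists of $e$, $e'$ and some lines of $Y$, say $r$ lines in all.

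Both sides read the current on every cut line:

- For a line of $Y$, each side contains an outer line of its window. That line is not in $K$ and carries the same current up to sign.
- For $e$, the other lines at either end lie on the side of that end and are not in $K$. Use $Cg=0$ at that end.
- For $e'$, use that the signed currents across the cut sum to zero.

By (A.2), both sides also read the prices at both ends of every cut line.

**Unlinked lines.** The cut lines lie in distinct components of $G-K$. Both sides thus read $r$ prices and $r-1$ currents, and these forms are independent. So $\sigma(S,S^c)\ge2r-1$. Under (a), the lines are unlinked and the cut is $\{e,e'\}$, which proves the claim. Under (b), subtract the at most $2(r-2)$ signals on cut lines of $Y$.

**Linked lines.** Here (b) holds. Let a line join the end $i$ of $e$ to the end $i'$ of $e'$. This line lies in $\mathcal T$, so we may name the sides so that $i,i'\in S$. Junctions are not adjacent, so by symmetry we may assume that $i'$ has degree two.

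Omitting the price at $e'$ from the previous count gives $\kappa(S,S^c)\ge2r-2$. Suppose $\sigma_e+\sigma_{e'}\le2$. Then $\sigma(S,S^c)\le2r-2$, so equality holds in part 1) of Theorem 1.

The cycle $Q$ consists of $e$, $(i,i')$, $e'$ and a path in $S^c$. That path contains a line $f\in Y$. Deleting $f$ from $\mathcal T$ splits $S^c$ into a set $A$ containing the other end of $e$ and a set $A'$ containing the other end of $e'$. The $r'$ lines between $A$ and $A'$ all lie in $Y$.

As before, both $A$ and $A'$ read the current and a price on each of these lines. Both also read $\lambda_i$. Indeed, $A$ reads $g_e$, and $A'$ reads $g_{e'}$, which up to sign is also the current on $(i,i')$.

These $2r'+1$ forms are independent. The $r'$ lines lie outside the spanning tree $\mathcal T-f+e'$, and the prices belong to distinct components of $G-K$. Hence $\kappa(A,A')\ge2r'+1>\sigma(A,A')$, contradicting part 2) of Theorem 1. ∎

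*Proof of Theorem 2, part 2).* We may assume that the total is at most $2m$. Consider a corridor with $\ell$ lines. If one of them has no signal, Lemma A.2(a) shows that at most five are light, so the corridor carries at least $3(\ell-5)$ signals. Otherwise at most three of its lines carry a single signal. In both cases it carries at least $2\ell-3$ signals.

If this corridor had at most 18 light lines, the total would be at least

$$2m+\big(3(\ell-18)-2\ell\big)-3(\nu-1)=2m+\ell-3\nu-51>2m .$$

So condition (b) holds, and consequently every line carries a signal. By Lemma A.2, the lines with one signal touch pairwise. Since $G$ has no triangle, they share a node, and there are at most $\Delta$ of them. The bound and the equality case follow. ∎

*Proof of Theorem 2, part 3).* Let the angles alternate between $b/2$ and $-b/2$ along the first and last columns, and vanish elsewhere. Then $K$ consists of the lines within these two columns, and $\dim\Lambda=1+2(a-1)=2a-1$.

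Every $\lambda\in\Lambda$ satisfies $(L\lambda)_j=0$ on the inner columns. Hence any two adjacent columns determine $\lambda$. An outer column reads $a$ independent forms, since any values on it extend to an element of $\Lambda$ by solving $(L\lambda)_j=0$ at all other nodes.

Apply part 1) of Theorem 1 to the $a-1$ cuts between consecutive columns. The horizontal lines carry at least $2a+(a-3)(2a-1)=m-3(a-1)$ signals. The same argument applies to the vertical lines. ∎

## Appendix B: Proof of Theorem 3

Equilibria need no longer admit a continuous selection. We adapt the homotopy proof of the Borsuk–Ulam theorem [16, §2.2] so that none is required.

We use the invariance of the mod 2 intersection number [17, Ch. 2] in the following form. Consider a homotopy of continuous sections of a vector bundle whose rank equals the dimension of its base, a manifold without boundary. Suppose all zeros stay in a compact set. If the first section is smooth and has exactly one zero, which is nondegenerate, then the last section has a zero.

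**Lemma B.1.** Let $\mathcal W\subseteq\mathbb R^d$ be closed and convex with $0\in\mathcal W$. Let $F:\mathbb R^d\times\mathbb S^k\to\mathbb R^d$ be locally Lipschitz and $s:\mathbb R^d\times\mathbb S^k\to\mathbb R^k$ continuous. Suppose that, for every $v$, all solutions of $\dot w=F(w,v)$ starting in $\mathcal W$ stay there for all $t\ge0$ and satisfy $\limsup|w(t)|<\rho$. Then there are $v\in\mathbb S^k$ and $w,w'\in\mathcal W$ with

$$F(w,v)=F(w',-v)=0,\qquad s(w,v)=s(w',-v).$$

*Proof.* Let $\Psi_t$ be the flow on $\mathcal W$, with $v$ suppressed. By compactness and continuous dependence, there is $t_0$ such that every solution with $|w(0)|\le\rho$ has $|w(t)|<\rho$ for some $t\in[1,t_0]$. All these solutions therefore stay in one open ball $\mathcal B$ about $0$ of radius greater than $\rho$.

Likewise, there is $t_1>0$ by which every solution from $\mathcal W\cap\partial\mathcal B$ has met $\{|w|<\rho\}$. Such a solution lies in $\mathcal B$ for $t\ge t_1$, so it is neither constant nor periodic.

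Let $\pi$ be the projection of $w$ onto $\mathcal W$, and set

$$F_t(w,v)=\frac{\Psi_t(\pi)-\pi}{t}+\pi-w\quad(0<t\le t_1),\qquad F_0(w,v)=F(\pi,v)+\pi-w .$$

This family is continuous. Follow it by the straight-line homotopy from $F_{t_1}$ to $-w$. We have $(w-\pi)^T(\pi'-\pi)\le0$ for all $\pi'\in\mathcal W$. Taking the inner product with $w-\pi$ therefore shows that any zero along this path has $w=\pi$.

A zero on $\partial\mathcal B$ would thus be a stationary point, a periodic point, or a convex combination of $0$ and $\Psi_{t_1}(w)\in\mathcal B$. None of these is possible. Reversing the path gives a homotopy $Z_r$, $r\in[0,1]$, from $Z_0=-w$ to $Z_1=F_0$ with no zero on $\partial\mathcal B$.

On $\mathbb S^k\times\mathcal B\times\mathcal B$ consider the map

$$(v,w,w')\mapsto\Big(Z_r(w,v),\ Z_r(w',-v),\ (1-r)(v_1,\dots,v_k)+r\big[s(w,v)-s(w',-v)\big]\Big).$$

The free involution $(v,w,w')\mapsto(-v,w',w)$ swaps the first two components and negates the third. The map is therefore a section of a bundle of rank $2d+k$ over the quotient manifold, which has the same dimension. Its zeros stay in a compact set.

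At $r=0$ the only zero is the orbit of $((0,\dots,0,1),0,0)$, and it is nondegenerate. So there is a zero at $r=1$, which is the assertion. ∎

*Proof of Theorem 3.* Take $\varphi$ and $H$ as in the proof of Theorem 1. Fix $\lambda^\circ\in\Omega$ and a sphere $\Sigma\subset H$ about $0$ with $\lambda^\circ+\Sigma\subset\Omega$. For $v\in\Sigma$, let $\mu(v)$ equal $\lambda^\circ+v$ on $S$ and $\lambda^\circ-v$ on $S^c$.

Then $\mu(v)\notin\Lambda$, since otherwise (A.1) would give $v=-v$. By (5), $x(\mu(v))$ is feasible but not optimal for $p(\mu(v))$. By continuity,

$$c_0=\min_{v\in\Sigma}\big|x(\mu(v))-x^*(p(\mu(v)))\big|_\infty>0 .$$

This constant does not depend on the controller.

The disturbances $p(\lambda^\circ+v)$ are interior to the feasible set, because no generator is at a limit. Since $k=\sigma(S,S^c)<\dim H$, the sphere $\Sigma$ contains a great $k$-sphere. Lemma B.1 gives $v$ and two equilibria, for $p(\lambda^\circ+v)$ and $p(\lambda^\circ-v)$, with the same signals across the cut.

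Take the disturbance $p(\mu(v))$ and the physical state $x(\mu(v))$. Give the areas of $S$ their internal states and signals from the first equilibrium, and give those of $S^c$ theirs from the second. By $\varepsilon$-accuracy, offsets of at most $\varepsilon$ make each observation $o_j$ equal to its value in that area's own equilibrium.

The area then issues the commands $P_j^g+\omega_j/R_j$ and $P_j^l$ of that equilibrium. Offsets of at most $(1+R_j^{-1})\varepsilon$ turn these into $-\mu_j/\alpha_j$ and $\mu_j/\beta_j$. The result is an equilibrium with error at least $c_0$. ∎

## Appendix C: Proof of Theorem 5

Under (6), each of $P_j^g$ and $P_j^l$ is a first-order lag of an input that lies in its capacity interval. Hence (2) is preserved. The time constants never decrease, so the equations for $w=(x,\lambda,\eta)$ have linear growth and solutions exist for all time.

Put $y=(\lambda_0,\eta)$ and $D_\Sigma=\sum_jD_j$. Let $L_0$ be $L$ without row and column 0, and let $X$ be $L_0^{-1}$ padded with zeros. Then $LXv=v$ whenever $\mathbf 1^Tv=0$. For frozen $y$, the other states have the steady state

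$$\hat\lambda=\lambda_0\mathbf 1+XC\eta,\qquad\hat\omega=\mathbf 1^T\hat q/D_\Sigma,\qquad\hat\theta=C^TX(\hat q-\hat\omega D\mathbf 1).$$

Here $\hat q=\hat P^g-\hat P^l-p$, and $\hat P^g,\hat P^l$ are the saturated responses to $\hat\lambda$ in (5). These are Lipschitz functions of $y$, with constants independent of $p$. Define the error $z=(z_1,z_2,z_3)$ by

$$z_1=(\lambda_j-\hat\lambda_j)_{j\ne0},\quad z_2=(P^g-\hat P^g,\,P^l-\hat P^l),\quad z_3=(\tilde\theta-\hat\theta,\,\omega-\hat\omega\mathbf 1).$$

Let

$$\psi(y)=\min_{(P^g,P^l)\text{ in (2)}}\Big\{\sum_j\frac{\alpha_j}2(P_j^g)^2+\frac{\beta_j}2(P_j^l)^2+\hat\lambda^T(P^g-P^l-p)\Big\}.$$

This function is concave and continuously differentiable, with $\nabla_{\lambda_0}\psi=\mathbf 1^T\hat q$ and $\nabla_\eta\psi=C^TX\hat q$. Also put

$$h_e(\eta_e)=\max\{\underline\theta_e\eta_e,\overline\theta_e\eta_e\},\quad\zeta_e=[\tilde\theta_e+\eta_e]_{\underline\theta_e}^{\overline\theta_e},\quad\delta_e=h_e(\eta_e)-\zeta_e\eta_e\ge0 .$$

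At an equilibrium, $\nabla_{\lambda_0}\psi=0$ and $\nabla_{\eta_e}\psi=\tilde\theta_e\in\partial h_e(\eta_e)$. So every equilibrium minimizes the convex function $\sum_eh_e-\psi$. Let $W(y)\ge0$ be this function minus its minimum.

**Lemma C.1.** There are a positive definite quadratic form $U$ and a constant $c>0$, independent of $p$ and of the time constants $\tau_0,\tau_e$, such that $V=W(y)+U(z)$ satisfies, for almost all $t$,

$$\dot V\le-\tfrac12|z|^2-\big(\tfrac12D_\Sigma\tau_0-c\big)\dot\lambda_0^2-\sum_e(\tau_e-c-c\tau_0)\dot\eta_e^2-\sum_e\frac{\delta_e}{\tau_e}.\tag{C.1}$$

*Proof.* The implied constants below are independent of $p$, $\tau_0$ and $\tau_e$. The errors form a cascade:

$$\dot z_1=\mathcal A_1z_1+O(|\dot y|),\quad\dot z_2=\mathcal A_2z_2+O(|z_1|+|\dot y|),\quad\dot z_3=\mathcal A_3z_3+O(|z_2|+|\dot y|).$$

The matrix $\mathcal A_1=-\mathrm{diag}(\gamma_j)L_0$ is Hurwitz, and $\mathcal A_2$ is diagonal with negative entries. The operator $\mathcal A_3$ describes the unforced swing dynamics on $\mathrm{range}(C^T)\times\mathbb R^N$. Their energy $\frac12\tilde\theta^TB\tilde\theta+\frac12\omega^TM\omega$ has derivative $-\omega^TD\omega$. Moreover, $\omega\equiv0$ forces $CB\tilde\theta=0$ and hence $\tilde\theta=0$. So $\mathcal A_3$ is Hurwitz.

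A weighted sum $U$ of three quadratic Lyapunov functions therefore satisfies

$$\dot U\le-|z|^2+O(|\dot y|^2).$$

Next, (6) gives $\omega_0=\tau_0\dot\lambda_0$ and $\tilde\theta_e-\zeta_e=\tau_e\dot\eta_e$. Since $\nabla_\eta\psi=\hat\theta+\hat\omega\,C^TXD\mathbf 1$, we obtain

$$\nabla_{\lambda_0}\psi=D_\Sigma\tau_0\dot\lambda_0+O(|z|),\qquad\nabla_{\eta_e}\psi-\zeta_e=\tau_e\dot\eta_e+O(|z|+\tau_0|\dot\lambda_0|).\tag{C.2}$$

The number $\eta'_e=\eta_e+\tau_e\dot\eta_e=\tilde\theta_e+\eta_e-\zeta_e$ is positive only if $\zeta_e=\overline\theta_e$, and negative only if $\zeta_e=\underline\theta_e$. Thus $h_e(\eta'_e)=\zeta_e\eta'_e$. By convexity,

$$\frac d{dt}h_e(\eta_e)\le\frac{h_e(\eta'_e)-h_e(\eta_e)}{\tau_e}=\zeta_e\dot\eta_e-\frac{\delta_e}{\tau_e}.$$

Together with (C.2), this gives

$$\dot W\le-D_\Sigma\tau_0\dot\lambda_0^2-\sum_e\Big(\tau_e\dot\eta_e^2+\frac{\delta_e}{\tau_e}\Big)+O\big(|z||\dot y|+\tau_0|\dot\lambda_0||\dot\eta|\big).$$

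Adding $\dot U$ and applying Young's inequality to the two products gives (C.1). ∎

*Proof of Theorem 5.* We first show that $z$ and $\dot y$ are square integrable. For fixed time constants, take $c_*>\max\{1,\,2c,\,2c/D_\Sigma\}$. The coefficients in parentheses in (C.1) are then positive, and the claim follows from $V\ge0$.

Under (7), integrate (C.1). Since $k_0$ is nondecreasing, $\int_0^tk_0\dot k_e\le k_0(t)k_e(t)$. Hence

$$\tfrac12\int_0^t|z|^2+\tfrac14D_\Sigma k_0^2+\tfrac13\sum_ek_e^3\le\text{const}+ck_0+c(1+k_0)\sum_ek_e .$$

By Young's inequality, $ck_0\sum_ek_e\le\frac18D_\Sigma k_0^2+O(\sum_ek_e^2)$. So $k_0$, the $k_e$ and the integral are bounded. The time constants converge by monotonicity, and (7) gives $\dot y\in L^2$.

From here on, constants may depend on the solution. Let $F(w)$ be the closed-loop vector field with $\tau_0=\tau_e=1$. It is globally Lipschitz and piecewise affine, and its zeros are the equilibria. Its $y$-components are $\tau_0\dot\lambda_0$ and $\tau_e\dot\eta_e$, and its other components vanish when $z=0$. Therefore

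$$|F(w)|=O(|z|+|\dot y|),\qquad|\dot w|=O(|F(w)|).\tag{C.3}$$

So $F(w(t))$ and its time derivative are square integrable, which implies $F(w(t))\to0$.

We now use Robinson's theorem [18]. If a piecewise affine map $F$ with finitely many pieces has a zero, then there is $c_1$ such that

$$\mathrm{dist}(w,F^{-1}(0))\le c_1|F(w)|\tag{C.4}$$

whenever $|F(w)|$ is small enough. By Theorem 4, $F$ has a zero and every zero has physical state $x^*(p)$. Hence $x(t)\to x^*(p)$, which completes part 2).

For part 1), let $w^*$ be an equilibrium nearest to $w(t)$. Concavity of $\psi$ and the inequality $h_e(\eta_e^*)\ge\zeta_e\eta_e^*$ give

$$W\le\nabla_{\lambda_0}\psi\cdot(\lambda_0^*-\lambda_0)+\sum_e(\nabla_{\eta_e}\psi-\zeta_e)(\eta_e^*-\eta_e)+\sum_e\delta_e .$$

For large $t$, (C.2)–(C.4) then yield $V=O(|z|^2+|\dot y|^2+\sum_e\delta_e)$. By (C.1), $\dot V\le-c_2V$ for some $c_2>0$ and almost all large $t$, so $V$ decays exponentially.

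Finally, (C.1) and (C.3) give $\int_t^{t+1}|\dot w|=O(V(t)^{1/2})$. Summing over unit intervals shows that $w(t)$ converges exponentially. Its limit is a zero of $F$, and hence an equilibrium. ∎
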